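# Convergence rates of stochastic collocation via transformed $\ell_1$ minimization for analytic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast Legendre collocation by transformed $\ell_1$ (TL1) minimization converges for an analytic function of $d$ variables sampled at $M$ uniform random points, and how the rate depends on the parameter $a$ of the penalty. For a class containing the usual rational test functions, $\ell_1$ minimization and TL1 minimization with any fixed $a$ have error at least $\exp(-CM^{1/(2d)}\log^3M)$, with or without polynomial weights. If $a$ is instead lowered until the normalized penalty reaches a prescribed budget, the error is at most $\exp(-cM^{1/d})$, which is the order of best $M$-term approximation. Without weights, this holds for all analytic functions when $d=1$, and for functions analytic in a large enough region when $d\ge2$. With weights, it holds for all analytic functions in every dimension. The one-dimensional result rests on a Turán–Nazarov inequality for sparse Legendre sums.

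**Key words.** Stochastic collocation, transformed $\ell_1$ penalty, Legendre polynomials, best $M$-term approximation, Remez inequality

## 1. Introduction

We consider the approximation of a function $f$ on $[-1,1]^d$ by a generalized polynomial chaos (gPC) expansion, using $M$ random samples and more than $M$ basis polynomials. This situation is common in uncertainty quantification, where each sample costs a simulation. The interpolation conditions then have many solutions, and one is selected by minimizing a sparsity-promoting penalty, most often the $\ell_1$ norm or a weighted version of it [10, 15, 18].

For Legendre polynomials and uniform samples, the known guarantees for $s$-term accuracy require about $s^2$ samples [7, 17]. For analytic functions they give errors of order $\exp(-cM^{1/(2d)})$, up to logarithms in the exponent [3]. A similar rate holds for scattered points on an interval [2]. Best $M$-term approximation achieves $\exp(-cM^{1/d})$.

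The TL1 penalty, studied in compressive sensing by Zhang and Xin [19], passes from $\ell_1$ to $\ell_0$ as its parameter $a$ decreases. Guo, Li and Liu [12] applied it to stochastic collocation. For non-sparse functions they try a fixed list of values of $a$ and keep the sparsest output. Their experiments on analytic functions favour TL1 over $\ell_1$, but they note that their estimates do not establish an advantage. This suggests the following question. *Does TL1 collocation have a higher order of convergence than $\ell_1$ collocation, and how must $a$ be chosen to obtain it?*

Our answer has two parts. First, no fixed $a$ improves the exponent $1/(2d)$. For explicit functions, including both analytic test functions of [12], every stationary point has error at least $\exp(-CM^{1/(2d)}\log^3M)$. The same is true of $\ell_1$ and weighted $\ell_1$ minimization (Theorem 4.1). Second, a rule that computes $a$ from the data doubles the exponent to the optimal value $1/d$ (Corollary 4.4). For $f=\exp(z_1+\dots+z_d)$ it even attains the best $M$-term error raised to the power $1-o(1)$. To our knowledge, the exponent $1/d$ has not previously been proved for undersampled Legendre collocation at uniform random points.

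The lower bound uses polynomials that concentrate in the unsampled region near the boundary. This idea goes back to Coppersmith and Rivlin [8] and underlies the impossibility theorem of Platte, Trefethen and Kuijlaars [14]. That theorem restricts well-conditioned methods on a class of functions, whereas ours concerns a single function and assumes nothing about conditioning. Oversampled least squares in a prescribed space is known to converge faster than well-conditioned methods can [5, 14]. In our unweighted results the space is selected by the penalty.

Section 2 fixes the setting and Section 3 collects the tools. Section 4 contains the main results and the algorithm. Examples follow in Section 5 and conclusions in Section 6. The two longer proofs are in the appendices.

## 2. gPC expansion and problem setup

Let $w$ be the uniform probability measure on $\Gamma=[-1,1]^d$. Norms of functions refer to $(\Gamma,w)$. Let $L_j$ be the Legendre polynomial with $L_j(1)=1$. The orthonormal basis is
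$$\Phi_\alpha(z)=\prod_{l=1}^d\sqrt{2\alpha_l+1}\,L_{\alpha_l}(z_l),\qquad \alpha\in\mathbb N_0^d .$$
The target $f$ is continuous, with coefficients $x_\alpha=\int f\Phi_\alpha\,dw$.

For $\rho>1$ we write $f\in\mathcal A_\rho$ if $|x_\alpha|\le B\rho^{-|\alpha|}$ for some $B$, where $|\alpha|=\sum_l\alpha_l$. Every function analytic near $\Gamma$ lies in some $\mathcal A_\rho$, and entire functions lie in all of them. Summing the tail shows that the partial sum $f_r$ of total degree $r$ satisfies
$$\|f-f_r\|_\infty\le C_f(r+1)^{2d}\rho^{-r}.\tag{2.1}$$

Let $\Lambda_k=\{\alpha:|\alpha|\le k\}$ and $N=\#\Lambda_k$. Draw $z^1,\dots,z^M$ independently from $w$, and set $A=(\Phi_\alpha(z^i))\in\mathbb R^{M\times N}$ and $b=(f(z^i))$. The TL1 collocation problem is
$$\min_{y\in\mathbb R^N}P_a(y)\quad\text{subject to }Ay=b,\qquad P_a(y)=\sum_\alpha\frac{(a+1)|y_\alpha|}{a+|y_\alpha|}.\tag{2.2}$$
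A vector $\hat x\in\mathbb R^N$ is extended by zero outside $\Lambda_k$, and $\hat f=\sum\hat x_\alpha\Phi_\alpha$.

Throughout, $d$ is fixed, $M$ is sufficiently large, and
$$\kappa_0M^{1/d}\le k\le M^2,\tag{2.3}$$
where $\kappa_0=\kappa_0(d)\ge d$ is the constant of Lemma 3.5. In particular $N\ge M$.

Constants $C,c>0$ depend only on $d$ unless stated otherwise. We write $\mathcal L$ for a factor $\exp(C\log^2M)$, where $C$ may change between occurrences. Both $N$ and $K=\max_{\Lambda_k}\|\Phi_\alpha\|_\infty$ are at most $M^C$, so they can be absorbed in $\mathcal L$.

## 3. Preliminaries

### 3.1. Remez-type inequalities

We use two published inequalities.

**Theorem 3.1 (Remez; Brudnyi and Ganzburg [6]).** *Let $H\subset\mathbb R^d$ be a box, let $G\subset H$ have relative measure $\lambda>0$, and let $p$ have total degree at most $D$. Then*
$$\sup_H|p|\le(4d/\lambda)^D\sup_G|p|.\tag{3.1}$$
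*If $\lambda\ge1-\eta$ and $\eta\le4^{-d}$, then*
$$\sup_H|p|\le\exp\big(4D\eta^{1/(2d)}\big)\sup_G|p|.\tag{3.2}$$

Both factors bound the sharp constant of [6], which is the Chebyshev polynomial of degree $D$ evaluated at $(1+\xi)/(1-\xi)$, with $\xi=(1-\lambda)^{1/d}$.

**Theorem 3.2 (Nazarov [13]).** *Let $g$ be a trigonometric polynomial with at most $s$ nonzero coefficients. If $F\subset\mathbb T$ has normalized measure at most $\tau\le2/3$, then*
$$\|g\|_{L^2(\mathbb T)}\le e^{Cs\tau}\|g\|_{L^2(\mathbb T\setminus F)}$$
*with an absolute constant $C$.*

We need a Legendre counterpart of Theorem 3.2, which appears to be new. It is proved in Appendix B.

**Theorem 3.3 (Sparse Legendre sums).** *Let $d=1$. Let $p$ have degree at most $k$, where $k\ge2$, and at most $s$ nonzero Legendre coefficients, where $1\le s\le k$. Put $T=\log(ek/s)$. If $w(F)\le\eta$ and $0<T\sqrt\eta\le c$, then*
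$$\|p\|_\infty\le\exp\big(CT^2s\sqrt\eta+CT\log k\big)\sup_{[-1,1]\setminus F}|p|.$$

Up to logarithms, the number of terms replaces the degree in (3.2). Rescaled Chebyshev polynomials of degree $s-1$ show that the order $s\sqrt\eta$ cannot be lowered.

### 3.2. Random collocation points

The first lemma is the classical maximal volume argument.

**Lemma 3.4.** *Let $v_1,\dots,v_t$ be linear functionals on a finite-dimensional Euclidean space $X$.*

*(i) There is a set $J$ with $|J|\le\dim X$ such that every $v_i$ is a combination of $(v_j)_{j\in J}$ with coefficients in $[-1,1]$.*

*(ii) For each $\lambda>0$ there is a set $J$ with the following two properties. For each $j\in J$, some $q_j\in X$ with $\|q_j\|\le1/\lambda$ satisfies $v_i(q_j)=\delta_{ij}$ for $i\in J$. If $v_j(q)=0$ for all $j\in J$, then $|v_i(q)|\le\lambda\|q\|$ for all $i$.*

*Proof.* For (i), choose among the $v_i$ a basis of their span with maximal volume, and use Cramer's rule.

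For (ii), maximize $\lambda^{-|J|}\operatorname{vol}(v_j:j\in J)$, where the empty family has volume $1$. Deleting an index shows that each $v_j$, $j\in J$, has distance at least $\lambda$ from the span of the others in $J$. Adding an index shows that every $v_i$ is within $\lambda$ of the span of $(v_j)_{j\in J}$. The two properties follow by duality. $\square$

The next lemma says that arbitrary data can be interpolated at a small cost. It is proved in Appendix A.

**Lemma 3.5.** *There is $\kappa_0(d)$ such that, under (2.3), the following holds with probability at least $1-1/M$. For every $b'\in\mathbb R^M$ there is $v$ with $Av=b'$ and $\|v\|_1\le\mathcal L\|b'\|_\infty$.*

The last lemma is a sample compression argument in the sense of [11]. For $1\le n<M$ put
$$\eta(n)=\frac{3n\log(eN/n)}{M-n}.$$

**Lemma 3.6.** *Fix $f$ and $n$. With probability at least $1-e^{-n}$, for every $S\subset\Lambda_k$ with $|S|=n-1$ there is $G\subset\Gamma$ with $w(G)\ge e^{-\eta(n)}$ such that*
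$$\sup_G|f-g|\le n\max_i|f(z^i)-g(z^i)|\qquad\text{for all }g\in\operatorname{span}\{\Phi_\alpha:\alpha\in S\}.$$

*Proof.* Let $X_S$ be spanned by $f$ and the $\Phi_\alpha$, $\alpha\in S$. For $|J|\le n$, let $G_{S,J}$ be the set of $z$ whose evaluation functional on $X_S$ is a combination of the evaluations at $z^j$, $j\in J$, with coefficients in $[-1,1]$. The stated inequality holds on $G_{S,J}$. By Lemma 3.4(i), for each $S$ some $G_{S,J}$ contains all the samples.

For fixed $(S,J)$, the set $G_{S,J}$ is independent of the samples outside $J$. So the probability that it contains them all and has measure below $e^{-\eta(n)}$ is at most $e^{-\eta(n)(M-n)}=(eN/n)^{-3n}$. There are at most $(eN/n)^{2n}$ pairs $(S,J)$, and a union bound finishes the proof. $\square$

### 3.3. Constrained TL1 minimization

We normalize the penalty and allow weights:
$$Q_a(y)=\sum_\alpha\omega_\alpha\frac{|y_\alpha|}{a+|y_\alpha|},\qquad\omega_\alpha=(1+|\alpha|)^\gamma,\qquad0\le\gamma\le\log M.$$
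Thus $1\le\omega_\alpha\le\mathcal L$. For $\gamma=0$ we have $Q_a=P_a/(a+1)$, so minimizing $Q_a$ is problem (2.2). At $a=0$ we set $0/0=0$. The case $a=\infty$ means minimization of $\lim_{a\to\infty}aQ_a(y)=\sum\omega_\alpha|y_\alpha|$.

For $0<a\le\infty$, a solution $\hat x$ of $Ay=b$ is *stationary* if the penalty has a nonnegative one-sided derivative at $\hat x$ in every direction of $\ker A$. Local minimizers are stationary. So are the fixed points of the exact difference of convex functions algorithm DCA-TL1 [12, 19], because its convex subproblem has the same directional derivatives there.

**Definition 3.7.** Given a budget $m>0$, a pair $(a,\hat x)$ with $0\le a<\infty$ is *admissible* if $A\hat x=b$ and $Q_a(\hat x)\le m$. Let $a_*$ be the smallest $a$ occurring in an admissible pair. An *adaptive TL1 solution* is a minimizer of $Q_{a_*}$ subject to $Ay=b$.

These objects exist whenever $Ay=b$ is solvable. Indeed, $Q_a$ is concave and nonnegative on each orthant, so its constrained minimum is attained in a finite set of vertices that does not depend on $a$. The minimum is therefore continuous and nonincreasing in $a\in[0,\infty)$, and it tends to zero.

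For $\gamma=0$, $Q_a$ is a smoothed count of the coefficients larger than $a$. A related way of tying a smoothing parameter to a target sparsity appears in [9].

## 4. Recovery of gPC coefficients via TL1 minimization

We begin with the lower bound. Its second part concerns functions satisfying
$$B^{-1}R^{-|\alpha|}\le x_\alpha\le B\rho^{-|\alpha|}\quad\text{for all }\alpha,\tag{4.1}$$
for some $B\ge1$ and $R\ge\rho>1$. By symmetry it is enough that $f(-z)$ satisfies (4.1).

**Theorem 4.1 (Lower bound).** *Let $n_M=\lfloor M^{1/(2d)}\log^3M\rfloor$. With probability tending to one, the following statements hold for all $\gamma\in[0,\log M]$, $a\in(0,\infty]$ and $b\in\mathbb R^M$, and for every stationary point $\hat x$.*

*(i) For each $\beta\in\mathbb N_0^d$, the box $\{\alpha\in\mathbb N_0^d:|\alpha-\beta|_\infty\le n_M\}$ contains an index with $\hat x_\alpha\notin(0,a]$.*

*(ii) If $f$ satisfies (4.1), then*
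$$\|f-\hat f\|_2\ge c_f\,\min(1,a)^{\log R/\log\rho}\,R^{-(d+1)n_M}.$$

*Proof.* Let $t=2(M\log M)^{-1/d}$. With probability at least $1-1/\log M-1/M$, the corner $[1-t,1]^d$ contains no sample and the conclusion of Lemma 3.5 holds.

Put $r=\lceil4/\sqrt t\rceil$ and $\psi(\xi)=\frac{1+\xi}2L_r(\xi)$. Then $\psi(1)=1$ and $|\psi|\le1$ on $[-1,1]$. Bernstein's bound $|L_r(\cos\theta)|^2\le2/(\pi r\sin\theta)$ [16, Theorem 7.3.3] gives
$$|\psi(\xi)|\le\Big(\pi r\sqrt{(1-\xi)/2}\Big)^{-1/2}\le e^{-1}\qquad(-1\le\xi\le1-t).$$

Suppose that $0<\hat x_\alpha\le a$ throughout the box around $\beta$. The box then lies in $\Lambda_k$. Take $D=\lceil C_1\log^2M\rceil$, and let $u$ be the coefficient vector of
$$p(z)=\Phi_\beta(z)\prod_{l=1}^d\psi(z_l)^D.$$
Products of Legendre polynomials have nonnegative Legendre coefficients [4, Lecture 5], so $u\ge0$. Since $D(r+1)\le n_M$ for large $M$, the vector $u$ is supported in the box. From $p(1,\dots,1)\ge1$ we get $\|u\|_1\ge1/K$.

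Each sample has a coordinate below $1-t$, so $\|Au\|_\infty\le Ke^{-D}$. Lemma 3.5 provides $v$ with $v-u\in\ker A$ and $\|v\|_1\le\mathcal Le^{-D}$.

The function $\xi\mapsto a|\xi|/(a+|\xi|)$ is 1-Lipschitz and has derivative at least $1/4$ on $(0,a]$. Hence the derivative of $aQ_a$ at $\hat x$ in the direction $v-u$ is at most
$$-\frac14\sum\omega_\alpha u_\alpha+\sum\omega_\alpha|v_\alpha|\le-\frac1{4K}+\mathcal Le^{-D}.$$
This is negative if $C_1=C_1(d)$ is large, which contradicts stationarity. This proves (i).

For (ii), let $j\ge0$ be the least integer with $B\rho^{-j}\le a/2$. Then $\rho^j\le2B\rho/\min(1,a)$. Apply (i) with $\beta=(j+n_M,0,\dots,0)$. The resulting index satisfies $j\le|\alpha|\le j+(d+1)n_M$, so $0<x_\alpha\le a/2$. Therefore
$$\|f-\hat f\|_2\ge|x_\alpha-\hat x_\alpha|\ge x_\alpha\ge B^{-1}R^{-j-(d+1)n_M},$$
and the bound on $\rho^j$ gives (ii). $\square$

**Remark.** The theorem covers every rule that selects $a$ from a fixed finite list, including that of [12]. Since $b$ is arbitrary, it also covers denoising and regularized formulations: their minimizers solve the equality-constrained problem with data $A\hat x$.

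### 4.1. Recovery properties

We now let $a$ depend on the data. Let $E_m(f)$ be the least value of $\|f-q\|_\infty$ over all combinations $q$ of at most $m-1$ of the $\Phi_\alpha$, $\alpha\in\Lambda_k$.

**Theorem 4.2 (Unweighted recovery).** *Let $\gamma=0$, let $1\le m\le M-3$ be an integer, and put $\eta=\eta(m+2)$. Fix a continuous $f$. With probability at least $1-1/M-e^{-m}$,*
$$a_*\le\mathcal LE_m(f),\tag{4.2}$$
*and every admissible pair $(a,\hat x)$ has the following properties.*

*(i) $|f-\hat f|\le M^Ca$ on a set of measure at least $e^{-\eta}$.*

*(ii) $\|f-\hat f\|_\infty\le\mathcal L\,(4de^\eta)^k\,(a+E_m(f))$.*

*(iii) If $d=1$ and $\nu:=(m/M)\log^5(ek/m)\le c$, then*
$$\|f-\hat f\|_\infty\le\mathcal L\,e^{Cm\sqrt\nu}\,(a+E_m(f)).$$

*Proof.* Assume the conclusions of Lemma 3.5 and of Lemma 3.6 with $n=m+2$. Let $q$ attain $E_m(f)$, with coefficient vector $y$. Choose $v$ with $A(y+v)=b$ and $\|v\|_1\le\mathcal LE_m(f)$. For $a>0$,
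$$Q_a(y+v)\le m-1+\|v\|_1/a.$$
Hence $a_*\le\|v\|_1$, which proves (4.2).

Let $(a,\hat x)$ be admissible, and let $S$ index the $m+1$ largest entries of $\hat x$ in modulus. The smallest of these moduli, $\xi$, satisfies $(m+1)\xi/(a+\xi)\le m$, so $\xi\le ma$. Thus $g=\sum_S\hat x_\alpha\Phi_\alpha$ satisfies $\|\hat f-g\|_\infty\le NKma$.

Since $\hat f$ interpolates $f$, Lemma 3.6 gives $|f-g|\le M^Ca$ on a set $G$ of measure at least $e^{-\eta}$. This proves (i).

On $G$ we have $|g-q|\le M^Ca+E_m(f)$. Applying (3.1) to $g-q$ proves (ii).

For (iii), note that $g-q$ has at most $2m$ terms and that $w(\Gamma\setminus G)\le\eta\le C(m/M)\log(ek/m)$. Theorem 3.3 applies with $s=2m$, and its exponent is at most $Cm\sqrt\nu+C\log^2M$. $\square$

With weights, the factor in (ii) can be improved in every dimension.

**Theorem 4.3 (Weighted recovery).** *Let $\gamma=\log M$. Let $r\ge1$ be an integer such that $n=\#\Lambda_{15r}+1<M$ and $\eta=\eta(n)\le4^{-d}$. Take the budget $m=M(1+r)^\gamma$ and fix a continuous $f$. With probability at least $1-1/M-e^{-n}$, we have $a_*\le\mathcal L\|f-f_r\|_\infty$, and every admissible pair satisfies*
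$$\|f-\hat f\|_\infty\le\mathcal L\exp\big(60r\eta^{1/(2d)}\big)\big(a+\|f-f_r\|_\infty\big).$$

*Proof.* Correct the coefficients of $f_r$ by Lemma 3.5, as above. The resulting interpolant has penalty at most $(M-1)(1+r)^\gamma+\mathcal L\|f-f_r\|_\infty/a$. This gives the bound on $a_*$.

If $|\alpha|>15r$, then $1+|\alpha|\ge e^2(1+r)$, so $\omega_\alpha\ge M^2(1+r)^\gamma\ge2m$. Admissibility then forces $|\hat x_\alpha|\le a$. Hence the part $g$ of $\hat f$ of degree at most $15r$ satisfies $\|\hat f-g\|_\infty\le NKa$.

By Lemma 3.6 with $S=\Lambda_{15r}$, we have $|f-g|\le M^Ca$ outside a set of measure at most $\eta$. Now apply (3.2) to $g-f_r$. $\square$

**Corollary 4.4 (Optimal order).** *Fix $\kappa>\kappa_0$, and let $\kappa_0M^{1/d}\le k\le\kappa M^{1/d}$ and $f\in\mathcal A_\rho$. With probability tending to one, every adaptive TL1 solution satisfies*
$$\|f-\hat f\|_\infty\le\exp\big(-c(d,\kappa,\rho)\,M^{1/d}\big)$$
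*in each of the following cases, where $\epsilon=\epsilon(d,\kappa,\rho)>0$ is a small constant:*

*(a) $\gamma=0$, $d=1$, $\rho>1$ is arbitrary, and $m=\lfloor\epsilon M\rfloor$;*

*(b) $\gamma=0$, $d$ is arbitrary, $\rho\ge\rho_0(d,\kappa)$, and $m=\lfloor M/2\rfloor$;*

*(c) $\gamma=\log M$, both $d$ and $\rho>1$ are arbitrary, and $m$ is as in Theorem 4.3 with $r=\lfloor\epsilon M^{1/d}\rfloor$.*

*Proof.* We use (2.1), $\mathcal L=\exp(o(M^{1/d}))$ and $N\le C(d,\kappa)M$.

In case (a), $E_m(f)\le C_fm^2\rho^{-m}$, and a small $\epsilon$ makes $C\sqrt\nu\le\frac12\log\rho$. Apply Theorem 4.2(iii).

In case (b), $\eta\le C(d,\kappa)$, so $(4de^\eta)^k\le\exp(C(d,\kappa)M^{1/d})$. The partial sum of degree $\lfloor(M/4)^{1/d}\rfloor-1$ has at most $M/4$ terms, so $E_m(f)\le C_fM^2\rho^{-(M/4)^{1/d}}$. Theorem 4.2(ii) gives the claim for large $\rho$.

In case (c), a small $\epsilon$ makes $\eta\le4^{-d}$ and $60\eta^{1/(2d)}\le\frac12\log\rho$. Apply Theorem 4.3. $\square$

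**Remark.** Under (4.1), every expansion with $O(M)$ terms omits a coefficient of degree $O(M^{1/d})$, so the exponent $1/d$ is optimal. In case (a) one need not know $\rho$: any budget with $\log^2M\ll m\ll M$ gives error at most $\rho^{-(1-o(1))m}$.

**Remark.** We do not use the estimate $\|\hat x-x\|_2\le C_0s^{-1/2}P_a(x-x_s)$ of [12, Theorem 4.1], in which $x_s$ retains the $s$ largest entries of $x$. That estimate cannot hold for all $x$. Its right side is bounded, whereas a large $x$ in the kernel of the matrix gives $\hat x=0$.

### 4.2. Recovery algorithm for constrained TL1 minimization

Definition 3.7 leads to the following procedure.

> **Algorithm 1 (TL1 with a budget).** Choose a budget $m$ and a tolerance $a_{\min}>0$.
>
> 1. Take any solution $\hat x$ of $Ay=b$, and set $a=m^{-1}\sum\omega_\alpha|\hat x_\alpha|$.
> 2. If $a\le a_{\min}$, return $(a,\hat x)$. Otherwise compute $y$ by minimizing $Q_{a/2}$ subject to $Ay=b$.
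> 3. If $Q_{a/2}(y)>m$, return $(a,\hat x)$. Otherwise replace $(a,\hat x)$ by $(a/2,y)$ and go to step 2.

The returned pair is always admissible. So the error bounds of Theorems 4.2 and 4.3 hold with the returned $a$, even if step 2 uses a local solver such as DCA-TL1. Global minimization is needed only to guarantee $a\le\max(2a_*,a_{\min})$.

## 5. Examples

In this section $k$ is as in Corollary 4.4, and the error bounds hold with probability tending to one. Rodrigues' formula and integration by parts give
$$x_\alpha=\prod_{l=1}^d\frac{\sqrt{2\alpha_l+1}}{(2\alpha_l+1)!!}\;\int_\Gamma\partial^\alpha f\,dw_\alpha,\tag{5.1}$$
where $w_\alpha$ is the probability measure with density proportional to $\prod_l(1-z_l^2)^{\alpha_l}$.

### 5.1. Rational test functions

The analytic functions tested in [12] are
$$\Big(\sum_{l=1}^d(0.5+0.1z_l)\Big)^{-1}\quad\text{and}\quad\Big(1+\frac1{2d}\sum_{l=1}^d\frac{l-1/2}{d}(z_l+1)\Big)^{-d-1}.$$
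After $z\mapsto-z$, each is a positive multiple of $f=(1-\sum t_lz_l)^{-\mu}$ with $\mu\ge1$, $t_l>0$ and $\sum t_l=1/5$.

On $\Gamma$ we have $\partial^\alpha f\ge\alpha!\,t^\alpha2^{-\mu-|\alpha|}$. Since $(2j+1)!!\le3^jj!$, formula (5.1) gives $x_\alpha\ge2^{-\mu}(\min_lt_l/6)^{|\alpha|}$. Together with analyticity, this proves (4.1).

For all the weights considered, $\ell_1$ minimization and TL1 minimization with fixed $a$ therefore have error at least $\exp(-C_fM^{1/(2d)}\log^3M)$. The adaptive solution has error at most $\exp(-cM^{1/d})$ with $c=c(f,\kappa)$, using no weights if $d=1$ and $\gamma=\log M$ in general.

### 5.2. The error as a function of the parameter

Let $d=1$, $\gamma=0$ and $f(z)=1/(t-z)$ with $t>1$. Put $\rho=t+\sqrt{t^2-1}$. The classical integral formulas for the Legendre function of the second kind give
$$x_j=\sqrt{2j+1}\int_0^\infty\big(t+\sqrt{t^2-1}\cosh\xi\big)^{-j-1}d\xi=\rho^{-j+o(j)}.$$
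If $\sqrt M\log^3M\ll\log(1/a)\ll M$, then every global minimizer of (2.2) satisfies
$$\|f-\hat f\|_2=a^{1+o(1)}.$$

For the lower bound, use Theorem 4.1(ii) with both rates in (4.1) arbitrarily close to $\rho$. For the upper bound, take $m=\lceil2\log(1/a)/\log\rho\rceil$. By (4.2), $a\ge a_*$, so the minimizer is admissible. Theorem 4.2(iii) then applies with $\nu\to0$.

### 5.3. An entire function

Let $f=\exp(z_1+\dots+z_d)$ and $\gamma=0$. By (5.1), $x_\alpha>0$ and $\log(1/x_\alpha)=|\alpha|\log|\alpha|+O(|\alpha|)$ as $|\alpha|\to\infty$. Theorem 4.1(i) with $\beta=0$ shows that $\ell_1$ minimization has error at least $\exp(-CM^{1/(2d)}\log^4M)$.

For TL1, take $m=M-\lceil M/\sqrt{\log M}\rceil$. Then $\eta=O(\sqrt{\log M})$, so the factor in Theorem 4.2(ii) is $\exp(O(M^{1/d}\sqrt{\log M}))$. Since $\#\Lambda_r\sim r^d/d!$, the adaptive solution satisfies
$$\|f-\hat f\|_\infty\le\exp\Big(-(1-o(1))\,\frac{(d!\,M)^{1/d}}{d}\log M\Big).$$
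The best $M$-term error in $L^2$ has the same logarithmic asymptotics. Thus $M$ samples attain even the leading constant in the exponent.

## 6. Conclusion

For analytic functions, the order of convergence of TL1 collocation depends on how $a$ is chosen. A fixed parameter cannot improve the exponent $1/(2d)$ of $\ell_1$ minimization, whereas a parameter determined by a budget on the penalty reaches $1/d$.

The results are asymptotic and assume exact data. The amplification factors in Theorems 4.2 and 4.3 are large, as [14] leads one to expect. We have not proved that DCA-TL1 reaches a parameter close to $a_*$. We also do not know whether the condition $\rho\ge\rho_0$ is needed for the unweighted method when $d\ge2$. Without that condition, Theorem 4.2(i) with $m=\lfloor\epsilon M\rfloor$ still gives the exponent $1/d$ outside a set of arbitrarily small measure.

## Appendix A. Proof of Lemma 3.5

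Put $W=\lceil\log^2M\rceil$. We construct Lagrange polynomials on small boxes and then localize them.

**Step 1: one box.** Let $\zeta^0,\dots,\zeta^n$ be independent uniform points in a box $H$, with $n\le W^d$. We claim that, with probability at least $1-M^{-4}$, there is a polynomial $q$ with
$$q(\zeta^0)=1,\qquad q(\zeta^j)=0\quad(j\ge1),\qquad\deg q\le CW,\qquad\sup_H|q|\le e^{CW}.\tag{A.1}$$

For $1\le t\le n$ set
$$D_t=d\lceil(t+1)^{1/d}\rceil,\qquad\epsilon_t=(2eW^d/t)^{-2}M^{-10/t},\qquad\lambda_t=\Big(\frac{\epsilon_t}{4d}\Big)^{D_t}.$$
Let $X_t$ be the space of polynomials of degree at most $D_t$ that vanish at $\zeta^0$, with the normalized $L^2(H)$ norm. Then $\dim X_t>t$. Expansion in Legendre polynomials on $H$ gives $\|q\|\le\sup_H|q|\le(D_t+1)^d\|q\|$ on $X_t$. By (3.1), if $\|q\|=1$, the set $\{|q|\le\lambda_t\}$ has relative measure at most $\epsilon_t$.

For each $J\subset\{1,\dots,n\}$ with $|J|<t/2$, choose a unit vector $q_{t,J}\in X_t$ vanishing at $\zeta^j$, $j\in J$. Make this choice measurably in terms of these points and $\zeta^0$ alone. For $I\supset J$ with $|I|=t$, independence gives
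$$\Pr\big(|q_{t,J}(\zeta^i)|\le\lambda_t\text{ for all }i\in I\setminus J\big)\le\epsilon_t^{t/2}=(2eW^d/t)^{-t}M^{-5}.$$
For each $t$ there are at most $(2eW^d/t)^t$ pairs $(I,J)$. So with probability at least $1-M^{-4}$, none of these events occurs. Assume this from now on.

Take any $I$ with $|I|=t$. Apply Lemma 3.4(ii), with $\lambda=\lambda_t$, to the evaluations on $X_t$ at $\zeta^i$, $i\in I$. The resulting set $J$ has $|J|\ge t/2$, since otherwise $q_{t,J}$ would realize an excluded event. With $q_j$ from that lemma, put $q_I=1-\sum_{j\in J}q_j$. This polynomial equals $1$ at $\zeta^0$ and vanishes at half or more of the points indexed by $I$. Also $\sup_H|q_I|\le1+t(D_t+1)^d/\lambda_t$, so
$$\deg q_I\le Ct^{1/d},\qquad\log\sup_H|q_I|\le Ct^{1/d}\log(2eW^d/t)+C\log M.\tag{A.2}$$

Start with $I=\{1,\dots,n\}$, replace $I$ by $I\setminus J$, and repeat until no index remains. Let $q$ be the product of the polynomials $q_I$ obtained. The successive sizes are $W^d2^{-u}$, where the values $u\ge0$ increase by at least $1$ at each step. There are $O(\log W)$ steps. Both bounds in (A.2) therefore sum to at most $CW$, which proves (A.1).

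**Step 2: localization.** Divide each side of $\Gamma$ into $\lceil6M^{1/d}/W\rceil$ intervals of equal length $h$. To each cell attach the box $H$ formed by that cell and all cells touching it. There are at most $M$ such boxes. Each has sides of length $2h$ or $3h$, and $w(H)\le W^d/(2M)$.

By Chernoff's bound, a given box contains more than $W^d$ samples with probability at most $e^{-W^d/6}$. Conditionally on which samples fall in $H$, they are independent and uniform there. Hence, with probability at least $1-Me^{-W^d/6}-M^{-2}\ge1-1/M$, Step 1 applies to every sample $z^i$ in the box $H_i$ attached to its cell.

We obtain polynomials $q_i$ equal to $1$ at $z^i$ and to $0$ at the other samples in $H_i$. They satisfy $\deg q_i\le D$ and $\sup_{H_i}|q_i|\le e^D$, for an integer $D$ with $W\le D\le CW$.

Let $z\in\Gamma\setminus H_i$, and put $\delta=|z-z^i|_\infty\ge h$. Then $z$ lies in the dilate of $H_i$ about its centre by the factor $5\delta/(2h)$. Chebyshev's growth inequality on the line through $z$ and that centre gives $|q_i(z)|\le(5e\delta/h)^D$.

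Let $r$ be the least odd integer with $r\ge10e^2/h$. The polynomial $\varphi(\xi)=\sin(r\arcsin\xi)/(r\xi)$ has degree $r-1$. It satisfies $\varphi(0)=1$ and $|\varphi(\xi)|\le\min(1,1/(r|\xi|))$ on $[-1,1]$. Define
$$\chi_i(z)=q_i(z)\prod_{l=1}^d\varphi\Big(\frac{z_l-z_l^i}2\Big)^D.$$
Its degree is at most $dDr\le\kappa_0M^{1/d}$, for a suitable $\kappa_0(d)\ge d$. On $H_i$ we have $|\chi_i|\le e^D$. On $\Gamma\setminus H_i$ we have
$$|\chi_i|\le\Big(\frac{10e}{rh}\Big)^D\le e^{-D}\le\frac1{2M}.$$

The matrix $(\chi_i(z^j))$ thus has unit diagonal and off-diagonal entries of modulus at most $1/(2M)$. Its inverse has norm at most $2$ on $\ell_\infty$. So any $b'$ is interpolated by a combination of the $\chi_i$ with supremum at most $2Me^D\|b'\|_\infty$. By Parseval's identity, its coefficient vector has $\ell_1$ norm at most $2M\sqrt N\,e^D\|b'\|_\infty\le\mathcal L\|b'\|_\infty$. $\square$

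## Appendix B. Proof of Theorem 3.3

An Abel transform turns $p$ into a trigonometric sum with the same number of terms. The transform is not local, but a high-order difference suppresses its nonlocal part. This controls the upper half of the spectrum, and we then iterate.

Write $p=\sum c_jL_j$, and normalize so that $|p|\le1$ off $F$. Replace $T$ by the integer $1+\lceil\log_2(k/s)\rceil$, which changes it by a factor of at most $2$. Put $\tau=1500\,T\sqrt\eta$. By the choice of $c$ we may assume $\tau\le1/10$.

For $0\le i\le T$, let $p_i$ consist of the terms of $p$ with $j\le k2^{-i}$, and let $B_i=\max(1,\sup_{F^c}|p_i|)$. Let $U$ be the least positive integer such that $\|p_i\|_\infty\le e^U$ for all $i$.

**Claim.** *If $0\le i<T$, $D=k2^{-i}$ and $D/2<j\le D$, then*
$$|c_j|\le k^C\exp\Big(Cs\tau+\frac U{2T}\Big)B_i.\tag{B.1}$$

We first deduce the theorem. Sum (B.1) over $j$, enlarge $C$, and put $\Theta=k^C\exp(Cs\tau+U/(2T))$. This gives
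$$\|p_i-p_{i+1}\|_\infty\le\Theta B_i,\qquad B_{i+1}\le\Theta B_i.$$
Hence $B_i\le\Theta^i$. Since $\deg p_T\le s$, inequality (3.2) gives $\|p_T\|_\infty\le e^{4s\sqrt\eta}\Theta^T$. It follows that $\|p_i\|_\infty\le(T+1)e^{4s\sqrt\eta}\Theta^T$ for every $i$. By the minimality of $U$,
$$U\le U/2+C(Ts\tau+T\log k).$$
Since $\|p\|_\infty\le e^U$, the theorem follows.

To prove the claim, put $\delta=40U/D$. If $\delta>\tau$, then $4D\sqrt\eta\le U/(2T)$. In that case (B.1) follows from (3.2) and $|c_j|\le(2j+1)\|p_i\|_\infty$. We therefore assume $\delta\le\tau$, and write $q(\theta)=p_i(\cos\theta)$.

**Step 1: $q$ is small on most intervals.** Let $F'=\{\theta\in[\tau,\pi-\tau]:\cos\theta\in F\}$. Its length is at most $2\eta/\sin\tau\le\pi\eta/\tau$. Divide $[\tau,\pi-\tau]$ into equal intervals of length between $U/(2D)$ and $U/D$. Call an interval *bad* if $F'$ occupies a fraction greater than $(64T)^{-2}$ of it, and *good* otherwise.

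By Bernstein's inequality, $|q^{(8U)}|\le D^{8U}e^U$. So on each interval, $q$ differs from a Taylor polynomial of degree less than $8U$ by at most $e^U(e/8)^{8U}\le1$. Applying (3.2) to that polynomial gives
$$|q|\le B':=3B_ie^{U/(2T)}\quad\text{on every good interval.}\tag{B.2}$$

The bad intervals have total length at most $(64T)^2\pi\eta/\tau$. Each has length at least $\delta/80$. Their $\delta$-neighbourhood therefore has length at most $161(64T)^2\pi\eta/\tau\le\tau$.

Let $\Omega$ be the set of $u$ for which $[u-\delta,u+\delta]$ is covered by good intervals. Then $[0,\pi]\setminus\Omega$ has length at most $5\tau$.

**Step 2: the Abel transform.** By the classical integral in [1, §22.13], for $0\le v\le\pi$,
$$g(v):=\sum_{n\le D}c_n\frac{\sin\big((n+\frac12)v\big)}{n+\frac12}=\int_0^v\frac{q(\theta)\sin\theta\,d\theta}{\sqrt{2(\cos\theta-\cos v)}}.$$
Fix $u\in\Omega$. For real $v$ with $|v-u|\le\delta/2$, write $g=g_1+g_2$, where $g_1$ is the integral over $[0,u-\delta]$. The kernel has total mass $2\sin(v/2)$, so (B.2) gives $|g_2(v)|\le2B'$.

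To bound $g_1$, use
$$2(\cos\theta-\cos v)=4\sin\frac{v+\theta}2\,\sin\frac{v-\theta}2.$$
For complex $v$ with $|v-u|\le\delta/2$ and for $0\le\theta\le u-\delta$, both arguments have real part in $[\delta/4,\pi-\delta/4]$. Both sines then have real part at least $\delta/(2\pi)$. Taking principal square roots, $g_1$ extends holomorphically to this disc, where
$$|g_1|\le2\pi e^U/\delta\le ke^U.$$

**Step 3: differencing.** Let $h=\pi/(j+\frac12)\le2\pi/D$, and define
$$\Delta\phi(v)=\tfrac12\big(\phi(v+h/2)-\phi(v-h/2)\big).$$
The value $\Delta^U\phi(u)$ involves only points within $Uh/2\le\delta/4$ of $u$, with coefficients whose moduli sum to $1$. Thus $|\Delta^Ug_2(u)|\le2B'$. Cauchy's estimate on discs of radius $\delta/4$ gives
$$|\Delta^Ug_1(u)|\le\Big(\frac h2\Big)^UU!\Big(\frac4\delta\Big)^Uke^U\le k\Big(\frac{4\pi e}{40}\Big)^U\le k.$$
Hence $|\Delta^Ug|\le2B'+k$ on $\Omega$.

The function $g$ has period $4\pi$, is odd about $0$ and is even about $\pi$. So $|\Delta^Ug|$ is even about both points, and the last bound holds on a full period outside a set of relative measure at most $5\tau/\pi$.

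Finally, $\Delta e^{\mathrm i\xi v}=\mathrm i\sin(\xi h/2)e^{\mathrm i\xi v}$. Thus $\Delta^Ug$ is a trigonometric polynomial in $v/2$ with at most $2s$ terms. By the choice of $h$, its coefficient at frequency $j+\frac12$ has modulus $|c_j|/(2j+1)$. Theorem 3.2 gives
$$|c_j|\le(2j+1)\,e^{Cs\tau}\,(2B'+k),$$
which proves (B.1). $\square$

## References

1. M. Abramowitz and I. A. Stegun, *Handbook of Mathematical Functions*, National Bureau of Standards, 1964.
2. B. Adcock, Infinite-dimensional $\ell^1$ minimization and function approximation from pointwise data, *Constr. Approx.* 45 (2017).
3. B. Adcock, S. Brugiapaglia, N. Dexter and S. Moraga, On efficient algorithms for computing near-best polynomial approximations to high-dimensional, Hilbert-valued functions from limited samples, arXiv:2203.13908.
4. R. Askey, *Orthogonal Polynomials and Special Functions*, SIAM, 1975.
5. J. P. Boyd and F. Xu, Divergence (Runge phenomenon) for least-squares polynomial approximation on an equispaced grid and Mock–Chebyshev subset interpolation, *Appl. Math. Comput.* 210 (2009).
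6. Yu. Brudnyi and M. Ganzburg, On an extremal problem for polynomials in $n$ variables, *Math. USSR Izv.* 7 (1973).
7. A. Chkifa, N. Dexter, H. Tran and C. G. Webster, Polynomial approximation via compressed sensing of high-dimensional functions on lower sets, *Math. Comp.* 87 (2018).
8. D. Coppersmith and T. J. Rivlin, The growth of polynomials bounded at equally spaced points, *SIAM J. Math. Anal.* 23 (1992).
9. I. Daubechies, R. DeVore, M. Fornasier and C. S. Güntürk, Iteratively reweighted least squares minimization for sparse recovery, *Comm. Pure Appl. Math.* 63 (2010).
10. A. Doostan and H. Owhadi, A non-adapted sparse approximation of PDEs with stochastic inputs, *J. Comput. Phys.* 230 (2011).
11. S. Floyd and M. Warmuth, Sample compression, learnability, and the Vapnik–Chervonenkis dimension, *Mach. Learn.* 21 (1995).
12. L. Guo, J. Li and Y. Liu, Stochastic collocation methods via minimization of Transformed $L_1$ penalty, arXiv:1805.05416.
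13. F. Nazarov, Complete version of Turán's lemma for trigonometric polynomials on the unit circumference, in *Complex Analysis, Operators, and Related Topics*, Oper. Theory Adv. Appl. 113, Birkhäuser, 2000.
14. R. B. Platte, L. N. Trefethen and A. B. J. Kuijlaars, Impossibility of fast stable approximation of analytic functions from equispaced samples, *SIAM Rev.* 53 (2011).
15. H. Rauhut and R. Ward, Interpolation via weighted $\ell_1$ minimization, *Appl. Comput. Harmon. Anal.* 40 (2016).
16. G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
17. H. Tran and C. Webster, Analysis of sparse recovery for Legendre expansions using envelope bound, arXiv:1810.02926.
18. L. Yan, L. Guo and D. Xiu, Stochastic collocation algorithms using $\ell_1$-minimization, *Int. J. Uncertain. Quantif.* 2 (2012).
19. S. Zhang and J. Xin, Minimization of transformed $L_1$ penalty: theory, difference of convex function algorithm, and robust application in compressed sensing, *Math. Program.* 169 (2018).
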